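\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ib}{\mathsf{b}}
\newcommand{\is}{\mathsf{s}}
\newcommand{\ih}{\mathsf{h}}
\newcommand{\ip}{\mathsf{p}}
\newcommand{\io}{\mathsf{o}}
\newcommand{\eps}{\varepsilon}
\newcommand{\viol}{\operatorname{viol}}

\title{End-of-Life Inventory Management with Many Parts and One Switch:\\ Guarantees and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
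\noindent A manufacturer keeps $m$ kinds of spare parts for a discontinued product. It may reorder each part at a fixed plus linear cost. It may also, once and irreversibly, scrap all stock and hand all later demand to an outside source. We study this problem under periodic review, lost sales and zero lead time. Demands are bounded and have an arbitrary joint law, available through a conditional simulator. Scrapping is free or refunds at most the purchase price. When each part may be ordered at most $M$ times, we give a policy whose expected cost is at most $M+1+\eps$ times the optimum, plus a tolerance $\zeta$. For fixed $M$ and $\eps$, its expected running time is polynomial in $m$, the horizon, the demand bound, and the ratio of the largest cost parameter to $\zeta$. Under the Unique Games Conjecture, every constant factor below $M+1$ is NP-hard. When orders carry a fixed cost but are not capped, the guarantee improves to $5/2+\eps$. The main tool is a simulation-based approximation scheme for stochastic covering programs with a bounded number of variables per constraint, in which the degree of the running time does not depend on the number of stages.

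\medskip\noindent\textbf{Keywords and phrases:} end-of-life inventory, last-time buy, optimal stopping with additional decisions, random intensity, approximation algorithms
\end{abstract}

\section{Introduction and Literature Review}

\subsection{Motivation and Literature Review}

A service obligation often outlasts production by many years. The classical answer is a final order of spare parts \citep{teunter99}. Later work lets the firm delay that order \citep{cattani}, supplement it with further procurement \citep{inderfurth}, or abandon the stock for an alternative source, such as exchanging failed products for a newer model \citep{pourakbar,frenk}.

\citet{oea} combine these options for one part with non-homogeneous Poisson demand, and solve the resulting model by dynamic programming. They classify the literature by a taxonomy $a/b/c$, which records how the switch is decided, how many orders are allowed, and when the first order is placed. In their experiments a misspecified intensity can more than double the cost, and they propose random intensity as a direction for research.

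Two obstacles lie between that model and the decision a manufacturer faces. First, a random intensity has to be learned, so the state includes a forecast that may depend on the whole history; \citet{bayraktar} treat one item with a hidden Markov intensity. Second, a product has many parts \citep{bradley}, and an exchange program replaces all of them together. The switch is then shared. A large order for one part is sensible if the firm will switch in the scenarios where that order would go unused, and whether it will depends on every other part. The dynamic program therefore grows exponentially with the number of parts.

Performance guarantees under general demand are known in neighboring problems. For one item and no stopping decision, cost-balancing policies are within a factor $2$ of optimal without fixed costs and $3$ with them \citep{lprs,levishi}. Given a simulator, \citet{goldberg} approximate pure optimal stopping problems, and \citet{swamy} solve covering-type programs with a fixed number of stages. For long horizons, \citet{cetin} and \citet{zhang} run gradient methods on the fly. The former obtain an additive error proportional to the horizon for normalized, sparse packing problems, and the latter treat convex problems. These results do not cover fixed costs or order caps coupled through a stopping time. We know of no earlier polynomial-time guarantee for that problem that is independent of the number of parts.

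\subsection{Novelty of the Approach and Contributions}

We consider every model of the taxonomy in which the switch is decided dynamically. We allow any number of parts and any joint law of bounded demands, given by a simulator. Scrapping is free or refunds at most the purchase price. The factors below hold up to arbitrarily small multiplicative and additive losses, in the expected polynomial time specified in Theorem~\ref{thm:main}.

\begin{itemize}
\item \textit{Capped orders.} For each fixed cap of $M$ orders per part, we achieve the factor $M+1$. For the multi-part last-time buy, the factor is $2$.
\item \textit{A matching limit.} Under the Unique Games Conjecture, every smaller constant factor is NP-hard (Theorem~\ref{thm:hard}).
\item \textit{Priced orders.} With arbitrary fixed costs and no cap, we achieve the factor $5/2$. Thus the best attainable guarantee deteriorates as the cap grows, yet it is bounded once the cap is removed.
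\item \textit{A general solver.} Stochastic covering programs with a bounded number of variables per constraint can be solved to any fixed relative accuracy by simulation, with small additive error and small probability of violation (Theorem~\ref{thm:solver}).
\end{itemize}

Several ingredients adapt known ideas. The solver simulates a random greedy matching locally, following \citet{nguyen} and \citet{yoshida}, and feeds it to online gradient descent \citep{zinkevich}. We bound the work of this simulation on a scenario space of arbitrary size through a differential inequality. Rounding with uniform thresholds of constant sum goes back to Lov\'asz's theorem on partite hypergraphs \citep[see][]{aharoni}. The proof of Proposition~\ref{prop:blocks} uses the marginal cost accounting of \citet{lprs}, the greedy submodular charging of \citet{kouf}, and the stopping clock of \citet{ma}.

Section~\ref{sec:model} defines the problem. Section~\ref{sec:struct} derives covering inequalities and turns their solutions into policies. Section~\ref{sec:perf} gives the solver and the main theorems, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

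\section{Problem Definition and Details}\label{sec:model}

There are $m$ parts and review times $k=0,\dots,T$. Period $k$ is the interval $(k,k+1]$. Uncertainty is described by a finite probability space $(\Omega,\PP)$, whose elements we call \emph{paths}, and a filtration $(\cF_k)$ with $\cF_0$ trivial. We write $\EE_k=\EE[\,\cdot\mid\cF_k]$.

Part $i$ has a counting process $N^i$ with $N^i_0=0$ and $N^i_T\le n$. Its $j$th arrival is at time $\sigma^i_j$, which is infinite if there is none. All arrivals up to time $k$ are known at $k$, and decisions do not affect the path. The law is otherwise arbitrary. For example, the demands may be Poisson with dependent and unobserved random intensities, once counts are truncated and arrival times are rounded. We omit the index $i$ when discussing one part.

The law is accessed through a \emph{simulator}. Given the history of a path $\omega$ up to time $k$, it returns an independent path with law $\PP(\cdot\mid\cF_k)(\omega)$. We call this path a \emph{$k$-resample} of $\omega$. Running time counts simulator calls, elementary random draws and arithmetic operations. It will not depend on $|\Omega|$.

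\subsection{Decisions, Costs and Taxonomy}

Each part has the cost structure of \citet{oea} and an initial stock $x\le n$. At each time $k$ before a common stopping time $\tau\le T$, the firm orders $\mu_k\ge0$ units, which arrive at once. An order costs $K$ plus $\bar c$ per unit. The stock $X_u$ costs $c_1$ per unit and unit of time. A demand at time $u\le\tau$ is served from stock if possible, and is otherwise lost at cost $c_2(u)$. At time $\tau$ the stock is scrapped at unit cost $c_4$. A demand at time $u>\tau$ costs $c_3(u)$. With discount rate $\delta\ge0$, the cost of the part is
\begin{multline}\label{eq:cost}
\sum_{k<\tau}e^{-\delta k}\big(K1_{\{\mu_k>0\}}+\bar c\mu_k\big)+c_1\int_0^\tau e^{-\delta u}X_u\,du+\sum_{j\text{ lost}}e^{-\delta\sigma_j}c_2(\sigma_j)\\
+\sum_{j:\,\tau<\sigma_j\le T}e^{-\delta\sigma_j}c_3(\sigma_j)+c_4\big(e^{-\delta\tau}X_\tau-x\big).
\end{multline}
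All parameters except $\delta$ may depend on the part. We assume throughout that
\begin{equation}\label{eq:sal}
K,\ \bar c,\ c_1,\ c_2(\cdot),\ c_3(\cdot)\in[0,C],\qquad -\bar c\le c_4\le0 .
\end{equation}
The constant $-c_4x$ charges the initial stock at its salvage value, so that costs are non-negative. It vanishes if $x=0$ or $c_4=0$.

In the model $D/M/F$, each part may be ordered at most $M$ times. In $D/M/Z$, it may be ordered at time zero and at most $M-1$ times afterwards. In $D/\infty/F$ there is no cap. In each model, $V^*$ is the least expected sum of \eqref{eq:cost} over the parts, among all adapted policies.

\subsection{Representation of Expected Costs}

We replace discounting between periods by an independent termination time $\kappa\in\{1,\dots,T+1\}$, with $\PP(\kappa>k)=e^{-\delta k}$ for $k\le T$. It is part of the path and is observed when it occurs. Nothing is ordered, paid or refunded from time $\kappa$ on.

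\emph{Unit} $j\in\{1,\dots,n\}$ is the unit that would serve the $j$th demand. It is \emph{pending} at $k$ if $k<\kappa$ and $N_k<j$. The \emph{level} $Y_k$ is $N_k$ plus the stock after ordering. With $Y_{-1}=x$, we have $Y_k\ge\max\{Y_{k-1},N_k\}$, and the inequality is strict exactly when an order is placed. Levels above $n$ are useless and are excluded.

We split the cost into \emph{items}. Each has a non-negative weight $w$ that depends on the path but not on the policy.
\begin{center}
\begin{tabular}{|c|l|l|}\hline
Item & Paid when & Weight\\\hline
$\ib_k$ & $\tau\le k$ & $1_{\{k<\kappa\}}\sum_i\sum_{j:\,k<\sigma^i_j\le k+1}e^{-\delta(\sigma^i_j-k)}c^i_3(\sigma^i_j)$\\[3pt]
$\is_{jk}$ & $k<\tau$, $j$ pending, $Y_k<j$ & $1_{\{\sigma_j\le k+1\}}e^{-\delta(\sigma_j-k)}c_2(\sigma_j)$\\[3pt]
$\ih_{jk}$ & $k<\tau$, $j$ pending, $Y_k\ge j$ & $c_1\int_k^{\sigma_j\wedge(k+1)}e^{-\delta(u-k)}du-c_41_{\{j\text{ not pending at }k+1\}}$\\[3pt]
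$\ip_j$ & $j>x$, some $\ih_{jk}$ is paid & $\bar c+c_4$\\\hline
\end{tabular}
\end{center}
Here $0\le k<T$. The items $\is_{jk}$ and $\ih_{jk}$ have weight zero if $j$ is not pending at $k$. The items $\ib_k$ are shared, and the others belong to one part. Each part also has \emph{order items} of weight $K$.
\begin{itemize}
\item In $D/M/F$, item $\io_r$ ($1\le r\le M$) is paid if there are at least $r$ orders.
\item In $D/M/Z$, item $\io_1$ is paid if there is an order at time zero. Item $\io_r$ ($2\le r\le M$) is paid if there are at least $r-1$ later orders.
\item In $D/\infty/F$, the review times of each part are divided into consecutive \emph{blocks}, which depend on the path only. Item $\io_g$ is paid once for each order in block $g$. It is paid once more if $g\ge2$ and the block begins before $\tau$.
\end{itemize}
Let $y^\pi(\lambda,\omega)$ be the number of times that policy $\pi$ pays item $\lambda$ on path $\omega$. For any function $y\ge0$ of items and paths, put $w(y)=\sum_\lambda\EE[w(\lambda,\omega)y(\lambda,\omega)]$.

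\begin{lem}\label{lem:items}
The expected cost of $\pi$ equals $w(y^\pi)$ if $M<\infty$. If $M=\infty$, it equals $w(y^\pi)$ less the expected extra payments for beginning blocks.
\end{lem}
The proof of Lemma~\ref{lem:items} is in Appendix~\ref{app:ineq}.

\section{Structural Results}\label{sec:struct}

\subsection{Few Orders per Block Suffice}

Without a cap, an optimal policy may order very often. However, we can compute blocks in which few orders are needed, without knowing the optimal stopping time.

\begin{prop}\label{prop:blocks}
Consider $D/\infty/F$. For every $\eps>0$ there is an integer $R$, depending only on $\eps$, with the following property. Let $\zeta>0$. After appending simulator outputs to the observations, one can compute adapted blocks in time polynomial in $m,n,T,C/\zeta$, such that some policy $\pi'$ pays each $\io_g$ at most $R$ times and satisfies $w(y^{\pi'})\le(1+\eps)V^*+\zeta$.
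\end{prop}
The proof of Proposition~\ref{prop:blocks} is in Appendix~\ref{app:blocks}. When $M=\infty$ we use these blocks, and we regard the appended outputs as part of the path.

\subsection{Covering Inequalities}

A decision at time $k$ has consequences on every path with the same history up to $k$. We record them by \emph{witnesses}. Fix a function $y$ and a path $\omega$. Let $\omega'$ be a $k$-resample of $\omega$, and let $j$ be pending at $k$.
\begin{itemize}
\item A \emph{stop witness} at $k$ is a value $y(\ib_{k'},\omega')$ with $k'\ge k$.
\item A \emph{shortage witness} for $(j,k)$ is the value $y(\is_{jk},\omega')$.
\item A \emph{purchase witness} for $(j,k)$, where $j>x$, is the value $y(\ip_j,\omega')$. In $D/M/Z$ with $k=0$, the value $y(\io_1,\omega')$ is also one.
\item A \emph{holding witness} for $(j,k)$ is the sum of $y(\ih_{jk'},\omega')$ and a stop witness at $k'$ for the path $\omega'$. Here $k'\ge k$, and $j$ is pending at $k'$ on $\omega'$.
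\end{itemize}
Purchase and holding witnesses are called \emph{stock witnesses}. The first two families of inequalities are
\begin{align}
&\text{holding witness for }(j,0)\ \ge1 &&(j\le x),\label{eq:I1}\\
&\text{stock witness for }(j,k)+\text{shortage witness for }(j',k)\notag\\
&\qquad+\text{stop witness at }k\ \ge1&&(x<j\le j').\label{eq:I2}
\end{align}

A \emph{chain of length $r$} for one part consists of times $t_1<\dots<t_r$ and the following witnesses:
\begin{itemize}
\item for each $a\le r$, a shortage witness for some $(j'_a,t_a)$ with $j'_a>x$;
\item for each $a<r$, a stock witness for some $(j_a,t_a)$ with $x<j_a\le j'_{a+1}$;
\item a stop witness $\beta$ at $t_r$.
\end{itemize}
In $D/M/Z$ we require $r\ge2$ and $t_1=0$, and we omit the first shortage witness. Let $\Sigma$ be the sum of the shortage and stock witnesses, and let $r_p$ be the number of purchase witnesses. For $M<\infty$ we impose
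\begin{equation}\label{eq:I3}
\Sigma+\beta+y(\io_r,\omega)\ge1\quad(r\le M),\qquad \Sigma+\beta\ge1\quad(r=M+1).
\end{equation}
For $M=\infty$ and chains whose times all lie in block $g$, we impose
\begin{equation}\label{eq:I4}
\Sigma+(1+r_p)\beta+y(\io_g,\omega)\ge r\quad(r<3R),\qquad \Sigma+(1+r_p)\beta\ge2R\quad(r=3R).
\end{equation}

\begin{prop}\label{prop:valid}
Let $\pi$ be a deterministic admissible policy. If $M=\infty$, suppose that it pays each $\io_g$ at most $R$ times. Then $y^\pi$ satisfies all the inequalities of its model.
\end{prop}
The proof of Proposition~\ref{prop:valid} is in Appendix~\ref{app:ineq}.

A \emph{type} fixes the family, the part, the kinds of witnesses and all indices. It becomes a random inequality when $\omega$ is drawn from $\PP$ and each witness uses its own resamples. If a condition on pending units or blocks fails, the right-hand side is replaced by zero. Let $\viol(y)$ be the sum over all types of the probability that $y$ violates the inequality.

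Each inequality has at most $\Delta$ terms, counted with multiplicity, and a right-hand side of at most $\Delta$. We may take $\Delta=4(M+1)$ if $M<\infty$, and $\Delta=12R$ otherwise. For fixed $\Delta$, the number of types is polynomial in $m,n,T$.

\subsection{A Threshold Policy}\label{sec:policy}

Let $U$ be uniform on $(0,1)$, and let $U'=(U+\frac12)\bmod1$. Define
\[
\begin{aligned}
\rho&=M+1,&(\theta_1,\theta_2,\theta_3)&=\rho^{-1}(U,\,U,\,1-U)&&\text{if }M<\infty,\\
\rho&=5/2,&(\theta_1,\theta_2,\theta_3)&=\rho^{-1}(U,\,U',\,\tfrac32-U-U')&&\text{if }M=\infty.
\end{aligned}
\]
Each threshold is uniform on $(0,1/\rho)$.

Fix $y\ge0$ and a sample size $L$. At time $k$, draw four independent sets of $L$ $k$-resamples of the observed history, one for each kind of witness. Let $B_k$, $S_{jk}$, $P_{jk}$ and $H_{jk}$ be the smallest stop, shortage, purchase and holding witness obtained from them. In $H_{jk}$, each resample $\omega'$ and time $k'$ uses $L$ further resamples for its stop witnesses.

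Call a pending unit \emph{needed} if $S_{jk}<\theta_3$. Call it \emph{safe} if $H_{jk}\ge\theta_1$ and $P_{jk}\ge\theta_2$. The policy acts as follows.
\begin{enumerate}
\item If $B_k\ge\theta_1$, switch to the outside source.
\item Otherwise, call $k$ an \emph{epoch} of a part if some needed unit is not in stock. In $D/M/Z$, time zero is always an epoch.
\item At an epoch, buy consecutive units until the next one is unsafe or the level is $n$. Skip any order that would exceed the cap.
\end{enumerate}

\begin{prop}\label{prop:round}
For every $y\ge0$, the threshold policy has expected cost at most
\[
\rho\,w(y)+O(CmnT)\Big(\frac{mnT}{L}+L^{\Delta}\viol(y)\Big).
\]
\end{prop}
The proof of Proposition~\ref{prop:round} is in Appendix~\ref{app:ineq}. The same threshold $\theta_1$ governs stopping and holding. As a result, the policy buys a unit only if, in almost every future, either $y$ pays for holding it or the policy will have switched.

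\section{Performance Analysis}\label{sec:perf}

\subsection{Solving Covering Programs by Simulation}

The inequalities have one variable for each item and path, so a solution is too large to write down. The policy only needs to evaluate one at polynomially many sampled paths. The next theorem does this, and it uses nothing about inventory.

\begin{thm}\label{thm:solver}
Let $\cI$ be a set of items with weights in $[0,1]$ that can be evaluated on any path. Let $\cA$ be a set of types. Each type is a random inequality
\[
y(\lambda_1,\omega_1)+\dots+y(\lambda_p,\omega_p)\ge d,\qquad 1\le p\le\Delta,\quad d\in\{0,\dots,\Delta\},
\]
in which $p$ and the items are fixed and each $\omega_\ell$ has law $\PP$. Suppose that the inequality can be sampled conditionally on any one $\omega_\ell$. Suppose also that some $y^*$ with values in $[0,\Delta]$ has $\viol(y^*)=0$.

For $\eps,\zeta\in(0,\frac12]$, there is a randomized algorithm whose coins determine a function $y\ge0$ with
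\[
\EE\,w(y)\le(1+\eps)w(y^*)+\zeta,\qquad \EE\,\viol(y)\le\zeta .
\]
If $\omega$ has law $\PP$ and is independent of the coins, evaluating $y(\cdot,\omega)$ takes $(2^\Delta|\cI||\cA|/\zeta)^{O(\Delta^5/\eps^3)}$ operations and samples in expectation.
\end{thm}
The proof of Theorem~\ref{thm:solver} is in Appendix~\ref{app:solver}.

\subsection{Guarantees and Limits}

\begin{thm}\label{thm:main}
Fix $M\in\{1,2,\dots\}\cup\{\infty\}$ and $\eps>0$, and assume \eqref{eq:sal}. Let $\rho=M+1$ for $D/M/F$ and $D/M/Z$ with $M<\infty$, and let $\rho=5/2$ for $D/\infty/F$. Given a simulator and $\zeta\in(0,C]$, there is an admissible randomized policy with expected cost at most
\[
(\rho+\eps)V^*+\zeta
\]
whose expected running time is polynomial in $m$, $n$, $T$ and $C/\zeta$. The degree of the polynomial depends only on $M$ and $\eps$.
\end{thm}

If a lower bound $v>0$ on $V^*$ is known, any $\zeta\le\eps v$ makes the guarantee purely multiplicative.

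\begin{thm}\label{thm:hard}
Fix $M<\infty$ and $\eps\in(0,1)$, and consider $D/M/F$ or $D/M/Z$. Under the Unique Games Conjecture, approximating $V^*$ within $M+1-\eps$ is NP-hard. For $M\ge2$, approximating it within $M-\eps$ is NP-hard unconditionally. Both statements hold with explicitly listed paths, $K=\bar c=c_4=\delta=0$, constant $c_3$, and non-increasing $c_2\ge c_3$. Under the conjecture, the constant $M+1$ in Theorem~\ref{thm:main} therefore cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{thm}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:hard} are in Appendix~\ref{app:main}.

\begin{rem}\label{rem:relax}
The factor $M+1$ comes from enforcing the cap exactly. Apply \eqref{eq:I4} with a single block and $R=M$. An optimal $D/M/F$ policy satisfies these inequalities. The same proofs then give a policy with at most $3M$ orders per part and expected cost at most $(5/2+\eps)V^*+\zeta$, where $V^*$ is the optimum of $D/M/F$.
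\end{rem}

\begin{rem}
Suppose that initial stocks are zero and that some parts have $c_4>0$ and $\bar c>0$. Run the policy with these scrapping costs set to zero. A unit is never scrapped before it is bought. Hence the bound of Theorem~\ref{thm:main} is multiplied by at most the largest value of $1+c_4/\bar c$ among these parts.
\end{rem}

\section{Conclusions with Practical Implications and Possible Extensions}\label{sec:conc}

Under \eqref{eq:sal}, neither random intensity nor a large bill of materials prevents a constant guarantee for the end-of-life problem. The attainable guarantee depends on the form of the supply contract. Under the Unique Games Conjecture, a strict cap of $M$ orders has approximation threshold exactly $M+1$. A fee per order, or a cap that may be tripled, allows the factor $5/2$. Thus ordering flexibility has a benefit beyond the cost savings measured by \citet{oea}: it makes a shared switch easier to plan.

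The running times have large degree, and we do not propose the algorithm for direct use. We do not know whether $5/2$ is the best constant for $D/\infty/F$, or whether that model has an approximation scheme. The hardness proof uses dependent demands, so independent parts may admit better factors. Positive lead times, and scrapping costs that are large relative to the purchase price, also remain open.

\appendix

\section{Proofs of Lemma~\ref{lem:items} and Propositions~\ref{prop:valid} and~\ref{prop:round}}\label{app:ineq}

\begin{proof}[Proof of Lemma~\ref{lem:items}]
Since $\kappa$ is independent, replacing $e^{-\delta k}$ by $1_{\{k<\kappa\}}$ preserves expected costs. Policies of the two models correspond by restriction to times before $\kappa$. The fixed, holding, lost-sales and outside costs match their items directly.

If $n_b$ units are bought and $n_s$ are salvaged, the remaining terms are
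\[
\bar cn_b+c_4(n_s-x)=(\bar c+c_4)n_b-c_4(n_b+x-n_s).
\]
Here $n_b$ is the number of paid items $\ip_j$. The number $n_b+x-n_s$ counts the stocked units that are used or caught by termination. These correspond to the paid items $\ih_{jk}$ for which $j$ is not pending at $k+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Up to time $k$, the policy acts identically on a path and on its $k$-resamples. For $y=y^\pi$ this gives four facts.
\begin{enumerate}
\item[(a)] A stop witness at $k$ equals $1$ if $\tau\le k$.
\item[(b)] A shortage witness for $(j,k)$ equals $1$ if $k<\tau$ and $Y_k<j$.
\item[(c)] A purchase witness for $(j,k)$ equals $1$ if $k<\tau$ and $Y_k\ge j$.
\item[(d)] A holding witness for $(j,k)$ is at least $1$ if $\tau\le k$ or $Y_k\ge j$.
\end{enumerate}
For (d), note that on $\omega'$ the policy has either stopped by $k'$ or still holds $j$ at $k'$. Inequalities \eqref{eq:I1} and \eqref{eq:I2} follow.

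Now take a chain and put $t_0=-1$. \emph{Link} $a$ consists of the interval $(t_{a-1},t_a]$, the shortage witness at $t_a$, and the stock witness at $t_{a-1}$ if $a\ge2$. Suppose that $t_a<\tau$ and that the witnesses of link $a$ vanish. By (b)--(d), $Y_{t_{a-1}}<j'_a\le Y_{t_a}$. Also $N_{t_a}<j'_a$. Hence there is an order in $(t_{a-1},t_a]$.

If $\Sigma+\beta=0$, then $t_r<\tau$ by (a), so there are at least $r$ orders. In $D/M/Z$, links $2,\dots,r$ give $r-1$ orders after time zero. This proves \eqref{eq:I3}.

For \eqref{eq:I4}, we show that each link contributes a separate $1$ to $\Sigma+(1+r_p)\beta+y(\io_g,\omega)$.
\begin{itemize}
\item If $t_a<\tau$, the link has a non-zero witness or an order in block $g$. The exception is $a=1$ with $g\ge2$, where we use the extra payment of $\io_g$.
\item At most one link has $t_{a-1}<\tau\le t_a$. It uses one copy of $\beta=1$.
\item If $\tau\le t_{a-1}$, the link uses its holding witness, by (d). If it has a purchase witness instead, it uses one of the other $r_p$ copies of $\beta=1$.
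\end{itemize}
The sum is therefore at least $r$. For $r=3R$, subtract $y(\io_g,\omega)\le R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $\omega$ be the realized path. Define all the statistics along the whole path, even after the switch. Then $\omega$ and the statistics are independent of the thresholds.

\textit{A good event.} Let $\mathcal G$ be the event that two conditions hold. First, every inequality assembled from sampled witnesses is satisfied. Second, for all parts, pending $j$ and $k'\ge k$,
\begin{equation}\label{eq:dom}
B_k\le y(\ib_{k'},\omega),\quad S_{jk}\le y(\is_{jk},\omega),\quad P_{jk}\le y(\ip_j,\omega),\quad H_{jk}\le y(\ih_{jk'},\omega)+B_{k'} .
\end{equation}
The last inequality is required only if $j$ is pending at $k'$. In $D/M/Z$ we also require $P_{j0}\le y(\io_1,\omega)$.

Each type can be assembled in at most $L^\Delta$ ways. Each assembly has the law of its type, because its witnesses come from different sets of samples. So the first condition fails with probability at most $L^\Delta\viol(y)$.

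Given $\cF_k$, the path $\omega$ is exchangeable with its $L$ resamples. For $H_{jk}$, we take each path together with its own further resamples. The realized value is therefore strictly below all $L$ sampled values with probability at most $1/(L+1)$. There are at most $4mnT$ statistics, so
\[
\PP(\mathcal G^c)\le 4mnT/L+L^\Delta\viol(y).
\]
The cost on any path is $O(CmnT)$. It remains to bound the cost on $\mathcal G$.

\textit{Needed units are bought.} In both cases, $\max\{\theta_1,\theta_2\}+\theta_3+\theta_1\le1$. Suppose that the policy operates at $k$, so that $B_k<\theta_1$. An unsafe unit $j>x$ and a needed unit $j'\ge j$ would violate \eqref{eq:I2}. Hence the order prescribed at an epoch covers every needed unit.

\textit{Orders.} Let $t_1<\dots<t_r$ be consecutive epochs of a part, with no order skipped before $t_r$. Let $j'_a$ be a needed unit that is not in stock just before the order at $t_a$. For $a<r$, the unit $j_a=Y_{t_a}+1$ is unsafe at $t_a$, and $j_a\le j'_{a+1}$. We obtain a chain in which shortage witnesses are below $\theta_3$, purchase witnesses are below $\theta_2$, and holding and stop witnesses are below $\theta_1$.

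If $M<\infty$, take the first $r$ epochs. Then $\Sigma+\beta<r(\theta_1+\theta_3)=r/(M+1)$. By \eqref{eq:I3}, $r=M+1$ is impossible, so no order is skipped. Moreover, an $r$th epoch implies $y(\io_r,\omega)>1-r/(M+1)\ge1/\rho$. The item $\io_1$ of $D/M/Z$ is treated in the next step.

If $M=\infty$, take the first $r$ epochs in block $g$. Then
\[
\Sigma+(1+r_p)\beta<r\theta_3+r\theta_1+r_p\theta_2\le\tfrac35r .
\]
By \eqref{eq:I4}, the block has fewer than $3R$ epochs, and their number is at most $\frac52y(\io_g,\omega)$.

\textit{Other items.} By \eqref{eq:dom}, paying $\ib_k$ implies $\theta_1\le y(\ib_k,\omega)$. Paying $\is_{jk}$ implies $\theta_3\le y(\is_{jk},\omega)$, because $j$ was not needed. Paying $\ip_j$ implies $\theta_2\le y(\ip_j,\omega)$, and the same holds for $\io_1$ in $D/M/Z$.

Suppose that $\ih_{jk'}$ is paid. Either $j$ was safe when it was bought at some $k\le k'$, or $j\le x$. In the second case, $H_{j0}\ge1$ by \eqref{eq:I1}, and we take $k=0$. In both cases,
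\[
B_{k'}<\theta_1\le H_{jk}\le B_{k'}+y(\ih_{jk'},\omega).
\]
Thus each of these items is paid only if a threshold lies in an interval of length $y(\lambda,\omega)$ that does not depend on the thresholds. This has probability at most $\rho\,y(\lambda,\omega)$. Multiplying by the weights and summing gives $\rho\,w(y)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:blocks}}\label{app:blocks}

Let $\eps\le\frac12$. We prove the bound with $1+18\eps$, and rescaling $\eps$ gives the statement. Let $\pi^*$ be a deterministic optimal policy, with levels $Y^*$ and stopping time $\tau^*$.

\paragraph{Estimates.} Let $\zeta_0$ be $\zeta$ divided by a sufficiently large polynomial in $m,n,T$. Raise each $K$ to at least $\zeta_0$, and add $\zeta_0$ to the weight of $\ib_{T-1}$. Write $b_t$ for the weight of $\ib_t$, and put $A_k=\EE_k\sum_{t\ge k}b_t\ge\zeta_0$.

At time $k$, use polynomially many resamples to estimate $A_k$ and the conditional expected weights of $\is_{jk}$ and $\ih_{jk}$. Call the sample means $\hat A_k,\hat s_{jk},\hat h_{jk}$. Whether $\is_{jk}$ and $\ih_{jk}$ are paid is decided at time $k$. So charging $\hat s_{jk},\hat h_{jk}$ for them changes the expected cost of any policy by at most the sum of the mean absolute errors. We work with these modified costs. They differ from the true ones by an arbitrarily small fraction of $\zeta$, uniformly over policies. Let $V$ be the modified cost of $\pi^*$.

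The construction also needs $A_k/2\le\hat A_k\le2A_k$, and it needs accurate estimates of the prices defined below. All sampled quantities are polynomially bounded relative to their tolerances. By Hoeffding's inequality, polynomially many samples make the failure probabilities exponentially small. We analyze the ideal construction in which a failed estimate is replaced by the true value. We then make $\pi'$ stop as soon as the real and ideal constructions differ. This preserves the bound on $\io_g$ on every path, at negligible expected cost.

\paragraph{Phases and batches.} Identify unit $j$ with the interval $(j-1,j]$. Each part has a real \emph{mark} $z$, initially $x$. Its first \emph{phase} begins at time zero. If a phase begins at $k$, the next one begins at the first $k'>k$ with
\begin{equation}\label{eq:phase}
\sum_{u=k+1}^{k'}\sum_{j>z}\hat s_{ju}\ge\eps K .
\end{equation}
When a phase other than the first begins at time $k$, we create a \emph{batch} $J=(\max\{z,N_k\},z']$, put $k_J=k$, and move the mark to $z'$. Parts are processed in a fixed order. To choose $z'$, define
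\[
h_J(u)=\sum_j|J\cap(j-1,j]|\,\hat h_{ju},\qquad p_J=(\bar c+c_4)|J| .
\]
For a collection of batches from any parts, define
\[
Q_t=\sum_J\sum_{u=k_J}^t\frac{h_J(u)}{\hat A_u},\qquad F=\sum_Jp_J+\sum_tb_t\min\{Q_t,1/\eps\}.
\]
The \emph{price} of $J$ is the $\cF_k$-conditional expectation of the increase in $F$ when $J$ is added to all earlier batches.

We choose $z'\le n$ so that the price is at most $2\eps^3K$, and at least $\eps^3K/2$ unless $z'=n$. The price is non-decreasing in $z'$, and its Lipschitz constant is polynomially bounded relative to $K$. Estimates on a grid of polynomial size therefore find such a $z'$. If $z'=n$, no further phase begins. A \emph{block} consists of $R-1$ consecutive phases, where $R=1+\lceil3/\eps^5\rceil$.

\paragraph{Counting batches.} Consider only batches with $k_J<\tau^*$. Call $J$ \emph{covered} if $Y^*_{k_J}\ge z'$, and \emph{uncovered} otherwise. Its status is known at time $k_J$. Hence, for either class, the expected sum of prices equals the expected sum of the increases in $F$.

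Let $W$ be the fixed and shortage cost of $\pi^*$ for one part. If the part has any batch, then $W\ge\eps K$. Indeed, by the start of the second phase, $\pi^*$ has either ordered or paid the sum in \eqref{eq:phase}. Likewise, if an uncovered batch at $k$ is followed by a batch at $k'$, then $\pi^*$ orders or pays that sum during $(k,k']$. These intervals are disjoint. The part thus has at most $2W/(\eps K)$ uncovered batches. Summing over parts,
\begin{equation}\label{eq:unc}
\EE\sum_{J\text{ uncovered}}\operatorname{price}(J)\le4\eps^2V .
\end{equation}

The policy $\pi^*$ buys the units of each covered batch. It holds them from $k_J$ until $\tau^*$, as long as they are pending. Let $Q^c$ and $F^c$ be formed from the covered batches only. Conditioning on $\cF_u$ gives
\begin{equation}\label{eq:cov}
\EE\sum_{t<\tau^*}b_tQ^c_t\le\EE\sum_{J\text{ covered}}\ \sum_{k_J\le u<\tau^*}h_J(u)\frac{A_u}{\hat A_u}\le2V_h,
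\end{equation}
where $V_h$ is the expected cost of the items $\ih_{jk}$ under $\pi^*$. The terms of $F^c$ with $t\ge\tau^*$ are at most $b_t/\eps$. Hence $\EE F^c\le V/\eps$.

By concavity of $\min\{\cdot,1/\eps\}$, the increases in $F$ due to covered batches sum to at most $F^c$. Each part has at most one batch with $z'=n$, and then $W\ge\eps K$. Therefore
\begin{equation}\label{eq:count}
\EE\sum_iK^i\,\#\{\text{batches of part }i\}\le\frac{2V}{\eps}+\frac V\eps+\frac{2V}{\eps^4}\le\frac{3V}{\eps^4}.
\end{equation}

\paragraph{The policy $\pi'$.} Let $Q^{(u)}$ be formed from all batches created up to time $u$. Put
\[
U_u=\EE_u\sum_{t\ge u}b_t1_{\{Q^{(u)}_t<1/\eps\}},\qquad \hat\tau=\min\{u:U_u<\eps A_u\}\wedge T .
\]
The policy $\pi'$ stops at $\tau^*\wedge\hat\tau$. In each phase it waits for the first time $k$ at which its level would be below $Y^*_k$. It then orders up to $\max\{Y^*_k,\lfloor z\rfloor\}$, and it places no other order in that phase. So it pays each $\io_g$ at most $R$ times. By \eqref{eq:count}, its extra payments for beginning blocks have expectation at most $\eps V$.

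\textit{Orders and shortages.} After each of its orders, $\pi'$ falls behind $\pi^*$ only when $\pi^*$ orders again. It therefore places no more orders than $\pi^*$. It is behind only in the remainder of a phase after an order, when its level is at least $\lfloor z\rfloor$. By \eqref{eq:phase}, this costs less than $\eps K$ per order. The total is at most $\eps V$.

\textit{Extra stock.} Suppose that $\pi'$ holds a unit $j>Y^*_u$ at time $u$. The mark had passed $j$ when $\pi'$ bought it, and $j$ has been pending throughout. So $(j-1,j]$ is contained in batches created by time $u$. All of these are uncovered, since their right ends exceed $j-1\ge Y^*_u$.

For $u<\hat\tau$ we have $1\le2U_u/(\eps\hat A_u)$. Let $Q^J$ be formed just after $J$ is added. Then $Q^J\le Q^{(u)}$ for $u\ge k_J$, and
\[
p_J+\EE_{k_J}\sum_{k_J\le u<\hat\tau}h_J(u)\le p_J+\frac2\eps\,\EE_{k_J}\sum_tb_t1_{\{Q^J_t<1/\eps\}}\sum_{u=k_J}^t\frac{h_J(u)}{\hat A_u}\le\frac2\eps\operatorname{price}(J).
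\]
By \eqref{eq:unc}, the extra purchase and holding costs are at most $8\eps V$.

\textit{Earlier switching.} The extra outside cost is $X=\EE\sum_{\hat\tau\le t<\tau^*}b_t$. The terms with $Q^{(\hat\tau)}_t<1/\eps$ contribute at most
\[
\EE[U_{\hat\tau};\hat\tau<\tau^*]\le\eps\,\EE[A_{\hat\tau};\hat\tau<\tau^*]\le\eps(X+V).
\]
The other terms contribute at most $\eps\,\EE\sum_{t<\tau^*}b_t\min\{Q_t,1/\eps\}$, where $Q$ is formed from all batches created before $\tau^*$. Split this sum into the increases due to covered and uncovered batches. By \eqref{eq:cov} and \eqref{eq:unc}, the contribution is at most $\eps(2+4\eps^2)V\le3\eps V$. Hence $X\le8\eps V$.

The four losses sum to $18\eps V$.\qed

\section{Proof of Theorem~\ref{thm:solver}}\label{app:solver}

Add $w_0=\zeta/(2\Delta|\cI|)$ to every weight. This raises $w(y^*)$ by at most $\zeta/2$. It then suffices to obtain $\EE\,w(y)\le(1+\eps)w(y^*)$ for the new weights.

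Give the variable $v=(\lambda,\omega)$ the mass $a_v=\PP(\omega)w(v)$, so that $w(y)=\sum_va_vy_v$. Let $e$ range over all outcomes of all types. Outcome $e$ has probability $\nu_e$, variables $e_1,\dots,e_p$, left-hand side $y(e)$ and right-hand side $d_e$. Put
\[
\Phi=\Delta|\cA|/w_0,\qquad \Lambda=2^{\Delta+2}|\cI|/\zeta .
\]
Each path in an inequality has law $\PP$. Hence $\sum_{(e,\ell):\,e_\ell=v}\nu_e\le\Delta|\cA|\PP(\omega)\le\Phi a_v$.

\subsection*{A greedy packing that can be sampled}

Suppose that some outcomes are declared \emph{active}. A \emph{copy} of $v$ receives \emph{proposals} on an artificial time interval $[0,\Lambda]$. For each pair $(e,\ell)$ with $e_\ell=v$, they arrive as a Poisson process of rate $\nu_e/a_v$. To generate them, use rate $1/w(v)$ for each type and position that carries the item of $v$, and sample the inequality conditionally on the path of $v$.

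Each proposal comes with fresh, independent copies of the variables in the other positions. A proposal at time $s$ \emph{succeeds} if $e$ is active and all these copies are \emph{free} at $s$. A copy is free at $s$ if none of its own proposals before $s$ succeeds. Times decrease along this recursion and rates are bounded, so the recursion has finite expected size.

To \emph{test} whether a set of copies is free at $s$, scan their proposals before $s$ jointly, in increasing order of time. For each proposal, check whether it is active, and if so test its fresh copies. End the scan at the first success. A \emph{root test} at $v$ tests one copy of $v$ at time $\Lambda$. Let $\chi_v$ be the probability that this copy is not free.

\begin{lem}\label{lem:greedy}
\textup{(a)} There are numbers $\mu_e\ge0$, vanishing for inactive $e$, such that $a_v\chi_v=\sum_{(e,\ell):\,e_\ell=v}\mu_e$ for all $v$.

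\textup{(b)} The active outcomes all of whose variables have $\chi_v<\frac12$ have total $\nu$-measure at most $\zeta/2$.

\textup{(c)} Run a root test at every $v$ and give it weight $a_v$. For each $(e,\ell)$, the weighted expected number of scanned proposals $(e,\ell)$ is at most $\nu_e\Lambda(1+\Delta\Lambda\Phi)$.
\end{lem}

\begin{proof}
Let $q_v(s)$ be the probability that a copy of $v$ is free at $s$. Write $\sum^v$ for the sum over the pairs $(e,\ell)$ with $e$ active and $e_\ell=v$. By Poisson thinning,
\[
\dot q_v=-q_vf_v,\qquad q_v(0)=1,\qquad f_v=\sum\nolimits^v\frac{\nu_e}{a_v}\prod_{\ell'\ne\ell}q_{e_{\ell'}}\le\Phi .
\]
Integrating gives (a), with $\mu_e=\nu_e\int_0^\Lambda\prod_\ell q_{e_\ell}\,ds$ for active $e$. An outcome in (b) has $\mu_e\ge2^{-\Delta}\Lambda\nu_e$. Since $\sum_e\mu_e\le\sum_va_v\le2|\cI|$, part (b) follows.

For (c), define the time-dependent non-negative linear operator
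\[
(\cM g)_v=\sum\nolimits^v\frac{\nu_e}{a_v}\sum_{\ell'\ne\ell}g_{e_{\ell'}}\prod_{\ell''\ne\ell,\ell'}q_{e_{\ell''}} .
\]
With products of vectors taken coordinatewise, we have
\begin{equation}\label{eq:op}
\dot f=-\cM(qf),\qquad \cM q\le\Delta f .
\end{equation}

Let $a_vz_v(s)$ be the weighted expected number of copies of $v$ that belong to a test whose scan reaches time $s$. Put $I_v(s)=\int_s^\Lambda z_v$. Whether a scan reaches $s$ depends only on its earlier proposals. So the weighted expected number of scanned proposals $(e,\ell)$ with times after $s$ is $\nu_eI_{e_\ell}(s)$.

A copy of $v$ is either a root, or occupies position $\ell$ of a scanned active proposal $(e,\ell')$ with $\ell'\ne\ell$. In the second case, its test can reach $s$ only if that proposal is later than $s$. It then does so with probability $\prod_{\ell''\ne\ell'}q_{e_{\ell''}}(s)$, because the copies are fresh. Therefore
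\begin{equation}\label{eq:I}
-\dot I=z=q+q\,\cM I,\qquad I(\Lambda)=0 .
\end{equation}

Now set $\bar I(s)=(\Lambda-s)\,q\,(1+\Delta\Lambda f)$. By \eqref{eq:op},
\begin{align*}
-\frac{d\bar I}{ds}&=q+\Delta\Lambda qf+(\Lambda-s)\big[qf(1+\Delta\Lambda f)+\Delta\Lambda\,q\,\cM(qf)\big]\\
&\ge q+(\Lambda-s)\,q\big[\cM q+\Delta\Lambda\,\cM(qf)\big]=q+q\,\cM\bar I .
\end{align*}
Subtracting \eqref{eq:I} gives $(I-\bar I)(s)\le\int_s^\Lambda q\,\cM(I-\bar I)$. The operator is bounded and non-negative. Gr\"onwall's inequality, applied to $\max_v(I_v-\bar I_v)^+$, yields $I\le\bar I$. In particular, $I_v(0)\le\Lambda(1+\Delta\Lambda\Phi)$.
\end{proof}

\subsection*{The algorithm}

Put
\[
\gamma=\frac{\eps}{10\Delta},\qquad G=\frac{8\Delta}{\gamma},\qquad \eta=\frac\gamma G,\qquad t_0=\Big\lceil\frac{\Delta}{2\eta\gamma}\Big\rceil=O(\Delta^5/\eps^3).
\]
Start from $y^0=0$. In round $t$, declare $e$ active if $y^t(e)<d_e-\Delta\gamma$. For each $v$, run a root test with its own coins. Let $\xi^t_v$ be $1$ if the copy is not free,and $0$ otherwise. Set
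\[
y^{t+1}_v=y^t_v-\eta g^t_v,\qquad g^t_v=1_{\{y^t_v>\gamma\}}-G\xi^t_v .
\]
The iterates are non-negative because $\eta\le\gamma$.

For the output, choose one $t\in\{0,\dots,t_0-1\}$ uniformly. At each $v$, run $n_0=\lceil8\ln(2|\cA|/\zeta)\rceil$ further root tests of round $t$. \emph{Flag} $v$ if at least a quarter of these copies are not free. Output
\[
y_v=\frac{(y^t_v-\gamma)^+}{1-2\Delta\gamma}+\Delta\,1_{\{v\text{ is flagged}\}} .
\]
This defines $y$ at all variables. Values are computed recursively only when requested, and are then stored.

\paragraph{Violation.} If $e$ is inactive and $d_e\ge1$, then $y(e)\ge(d_e-2\Delta\gamma)/(1-2\Delta\gamma)\ge d_e$. An outcome with a flagged variable is also satisfied. By Hoeffding's inequality, a variable with $\chi_v\ge\frac12$ is unflagged with probability at most $e^{-n_0/8}$. Lemma~\ref{lem:greedy}(b) now gives $\EE\,\viol(y)\le\zeta/2+|\cA|e^{-n_0/8}\le\zeta$.

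\paragraph{Cost.} Use the inner product with weights $a_v$. Let $\alpha_t=\sum_va_vy^t_v1_{\{y^t_v>\gamma\}}$ and $\psi_t=\sum_va_v\chi_v$, where $\chi$ and $\mu$ refer to round $t$. By Lemma~\ref{lem:greedy}(a), $\psi_t\le\Delta\sum_e\mu_e$. Conditionally on $y^t$,
\begin{align*}
\EE\langle g^t,y^t-y^*\rangle&\ge\alpha_t-w(y^*)+G\sum_e\mu_e\big(y^*(e)-y^t(e)\big)\ge\alpha_t-w(y^*)+G\gamma\psi_t,\\
\EE\|g^t\|^2&\le\alpha_t/\gamma+G^2\psi_t .
\end{align*}
Sum the identity
\[
\|y^{t+1}-y^*\|^2=\|y^t-y^*\|^2-2\eta\langle g^t,y^t-y^*\rangle+\eta^2\|g^t\|^2
\]
over the rounds, and use $\|y^*\|^2\le\Delta w(y^*)$. We have $\eta/(2\gamma)\le\gamma$ and $G\gamma-\eta G^2/2=4\Delta$. So the randomly chosen round satisfies
\[
\EE\big[(1-\gamma)\alpha_t+4\Delta\psi_t\big]\le(1+\gamma)w(y^*).
\]
By Markov's inequality, $v$ is flagged with probability at most $4\chi_v$. Hence
\[
\EE\,w(y)\le\EE\Big[\frac{\alpha_t}{1-2\Delta\gamma}+4\Delta\psi_t\Big]\le\frac{1+\gamma}{(1-\gamma)(1-2\Delta\gamma)}\,w(y^*)\le(1+\eps)w(y^*).
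\]

\paragraph{Running time.} For an upper bound, suppose that each request is recomputed with the same coins instead of being stored. Say that a random list of requests has \emph{density} at most $\Theta$ if it contains each variable $(\lambda,\omega)$ at most $\Theta\,\PP(\omega)$ times in expectation.

Fix $y^t$, and give the root test at $v=(\lambda,\omega)$ weight $\PP(\omega)\le a_v/w_0$. Each scanned proposal requests $y^t$ at its variables. By Lemma~\ref{lem:greedy}(c), the weighted requests have density at most
\[
\Gamma=\Delta\Phi\Lambda(1+\Delta\Lambda\Phi),
\]
whatever the function $y^t$ is.

Suppose that the requests for $y^{t+1}$ have density at most $\Theta$, conditionally on the coins of rounds up to $t$. Those coins determine which requests for $y^t$ each request for $y^{t+1}$ makes. Average over the coins of round $t$. It follows that the requests for $y^t$ have density at most $(1+\Gamma)\Theta$, conditionally on the coins of earlier rounds.

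The output step starts this backward induction with density at most $1+n_0\Gamma$. The expected total number of requests is thus at most $|\cI|\,t_0n_0(1+\Gamma)^{t_0+1}$. The remaining work per request is polynomial, which gives the stated bound.\qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:hard}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $M<\infty$, let $y^*=y^\pi$ for a deterministic optimal policy $\pi$. If $M=\infty$, use the policy $\pi'$ of Proposition~\ref{prop:blocks}. Then $y^*\le\Delta$, and $\viol(y^*)=0$ by Proposition~\ref{prop:valid}.

The paths of a type form a tree, in which each path is a resample of its parent at a fixed time. A path and its resample are exchangeable, so the tree may be generated from any of its nodes. Thus each path has law $\PP$, and the type can be sampled conditionally on any one of them. All weights are $O(Cmn)$, so Theorem~\ref{thm:solver} applies after scaling.

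Choose a polynomially large $L$ for which the term in $1/L$ of Proposition~\ref{prop:round} is at most $\zeta/4$. Apply Theorem~\ref{thm:solver} and Proposition~\ref{prop:blocks} with a small constant multiple of $\eps/\rho$ as the relative tolerance. Take their additive tolerances so small that all resulting terms sum to at most $\zeta/2$. Since $\Delta$ is fixed, inverse polynomial tolerances suffice. Proposition~\ref{prop:round} gives an expected cost of at most $(\rho+\eps)V^*+3\zeta/4$.

The policy evaluates $y$ at polynomially many paths. Each has law $\PP$ and is independent of the solver's coins. So the expected running time is polynomial in the model with termination.

In the discounted model, the policy runs as if termination had not occurred. This multiplies the expected work at time $k$ by at most $e^{\delta k}$. We switch as soon as $e^{-\delta k}Cmn\le\zeta/4$. This adds at most $\zeta/4$ to the cost and keeps that factor polynomial.
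\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use two results on minimum vertex cover in $r$-uniform hypergraphs. Under the Unique Games Conjecture, it is NP-hard to approximate within $r-\eps$, for every $r\ge2$ and $\eps>0$ \citep{khot}. Unconditionally, it is NP-hard to approximate within $r-1-\eps$ for $r\ge3$ \citep{dinur}.

Take an $(M+1)$-uniform hypergraph on $\{1,\dots,q\}$, with edge set $\mathcal E$ and cover number $\mathrm{vc}$. We construct an instance with
\begin{equation}\label{eq:red}
\mathrm{vc}\le qV^*\le\mathrm{vc}+1 .
\end{equation}

\textit{The instance.} A scenario $v$ is uniform on $\{1,\dots,q\}$ and is revealed at time $v$. At a time $k<v$, the firm knows only that $v>k$. All parts have $x=K=\bar c=c_4=0$, and $\delta=0$. Put
\[
h=\frac{1}{2q(q+2)|\mathcal E|},\qquad T=q+2+\frac qh .
\]
One special part has $c_1=0$, $c_2=c_3=1$, and a single demand at $T-\frac12$. Switching before $T$ therefore costs $1$.

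Each edge $v_1<\dots<v_{M+1}$ has a part with $c_1=h$, $c_3=0$ and $c_2(u)=q1_{\{u<q+1\}}$. Its demands are:
\begin{itemize}
\item for $a=1,\dots,M$, one at time $v_a-\frac12$ if $v\ge v_a$;
\item one at time $q+\frac12$ if $v=v_{M+1}$;
\item two at time $q+\frac32$ if $v\notin\{v_1,\dots,v_M\}$.
\end{itemize}
The last two demands cost nothing if lost, and serve only to clear leftover stock.

\textit{Lower bound.} Fix a deterministic policy, and let $\mathcal S$ be the set of scenarios with $\tau<T$. If $\mathcal S$ is a cover, the expected cost is at least $\mathrm{vc}/q$.

Otherwise, take an edge that misses $\mathcal S$, and suppose that its part costs less than $q$ in each of its scenarios. In scenario $v_a$ with $a\le M$, exactly $a$ units must have been bought by time $v_a-1$. Fewer would lose a sale at cost $q$. More would leave a unit in stock from time $q$ to time $T$, at cost at least $q$.

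Scenario $v_{M+1}$ has the same history up to each time $v_a-1$. In that scenario, the policy therefore uses all $M$ orders to buy $M$ units, and it loses the demand at $q+\frac12$. This is a contradiction. So the expected cost is at least $1\ge\mathrm{vc}/q$.

\textit{Upper bound.} Let $\mathcal S$ be a minimum cover. Switch at time $v$ if $v\in\mathcal S$, and at $T$ otherwise. Buy the special unit at time zero. For each edge, start from the plan that buys one unit just before each demand that occurs before $q+1$.

If $v_{M+1}\in\mathcal S$, this plan uses at most $M$ orders. Otherwise, choose $a\le M$ with $v_a\in\mathcal S$, and merge order $a+1$ into order $a$. In scenario $v_a$, the extra unit is scrapped at the switch. In any other scenario where it is bought, it is used or scrapped by time $q+2$. For $D/M/Z$, also move the first order to time zero.

No costly sale is lost. Each edge part holds at most two units, and none after time $q+2$. The total holding cost is at most $2(q+2)h|\mathcal E|=1/q$. This proves \eqref{eq:red}.

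Taking disjoint copies of the hypergraph makes the additive $1$ in \eqref{eq:red} negligible, which gives both hardness statements. Finally, suppose that Theorem~\ref{thm:main} held with a constant below $M+1$. Run that policy with $\zeta=1/q$. Its costs are polynomially bounded, so polynomially many independent runs estimate its expected cost within $1/q$ with high probability. This approximates $\mathrm{vc}$ within a constant below $M+1$ in randomized polynomial time.
\end{proof}

\end{document}
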